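# Conditional Lower Bounds and Near-Optimal Algorithms for the Monroe Rule with Nearly Structured Approval Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Monroe winner determination for approval profiles that become single-peaked or single-crossing once $t$ alternatives are deleted. Chen, Hatschka, and Simola placed this problem in XP and asked whether it is fixed-parameter tractable in $t$. We show that it is W[SAT]-hard, and thus W[$i$]-hard for every $i$, even if the remaining profile is both single-peaked and single-crossing.

Assuming the Strong Exponential Time Hypothesis, we also locate the running time up to about one factor of the quota $q=\lceil n/k\rceil$, for $n$ voters and $k$ seats. For fixed $t\ge3$ and polynomial dependence on the number of alternatives, the best exponent of $q$ lies in $[t-1,t]$ for the maximum misrepresentation and in $[t,t+1]$ for the sum. Our algorithm handles $s$ deleted voters at the cost of a factor $2^s s^{O(1)}$, and the base 2 is optimal under the Set Cover Conjecture.

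## 1 Introduction

The Chamberlin–Courant (CC) rule [7] and the Monroe rule [15] elect $k$ out of $m$ alternatives and give each of $n$ voters a representative among them. Both keep the voters' misrepresentation as low as possible. The Monroe rule also balances the constituencies, so that no winner represents more than the quota $q=\lceil n/k\rceil$. Winner determination is NP-hard for both rules [16]. This has directed attention to single-peaked (SP) and single-crossing (SC) profiles, and to profiles that are a few deletions away from them.

Betzler et al. [5] solved CC and approval Monroe on SP profiles in polynomial time. Skowron et al. [17] did the same for CC on linear SC profiles, where they found Monroe with Borda scores to be NP-hard. Misra et al. [14] showed that CC is fixed-parameter tractable (FPT) in the number $t$ of alternatives whose deletion yields either structure. For the SP case, Sornat et al. [18] proved that the resulting factor $2^t$ is optimal under the Strong Exponential Time Hypothesis (SETH), and extended the algorithm to Thiele rules.

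Closest to our work, Chen, Hatschka, and Simola [8] solved approval Monroe on SC profiles in polynomial time. For both structures they proved that it is FPT in the number $s$ of deleted voters. For deleted alternatives they obtained XP algorithms, and their first open question is whether these can be made FPT. We are not aware of any earlier result that rules this out.

**Our contributions.** In Section 3 we answer the question negatively, unless FPT = W[SAT]. Deciding whether every voter can be given an approved representative is already W[SAT]-hard with respect to $t$ (Theorem 1). Minimizing the maximum Borda misrepresentation on nearly SP linear profiles is W[SAT]-hard as well, so every XP entry in the overview table of [8] is covered. The main idea is to wrap the voter line into a planar grid. Balanced committees then become monotone paths, the grid evaluates a Boolean formula, and the deleted alternatives act as counters.

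We then prove SETH lower bounds for each fixed $t$ (Theorem 2) and a lower bound for deleted voters (Theorem 3). In Section 4 we nearly match these bounds with a single dynamic program (DP) for both structures and both kinds of deletion (Theorem 4). Table 1 summarizes the results.

| Deleted | Objective | SP [8] | SC [8] | New algorithm | Ruled out |
|---|---|---|---|---|---|
| $t$ alternatives | max | $n^{O(2^t)}$ | $(q+1)^{2t}n^{O(1)}$ | $q^{t}$ | FPT; $q^{t-1-\varepsilon}$ |
| $t$ alternatives | sum | $n^{O(2^t)}$ | $(q+1)^{2t}n^{O(1)}$ | $q^{t+1}$ | FPT; $q^{t-\varepsilon}$ |
| $s$ voters | both | $s^{O(s)}$ | $4^s$ | $2^s$ | $(2-\varepsilon)^s$ |

*Table 1: Approval Monroe. The running times in the first two rows are for fixed $t\ge3$ and omit factors polynomial in $m$ and $\log n$. The lower bounds there assume FPT ≠ W[SAT] and SETH, respectively. The last row omits factors polynomial in $n+m$, and its lower bound assumes the Set Cover Conjecture.*

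Several of our tools come from earlier work. Expressions built from sums and unions are due to Stockmeyer and Meyer [19]. Forcing equality by convexity goes back to Behrend [4] and is used in the reductions of [1, 2]. Bringmann, Dürr, and Węgrzycki [6] proved analogous SETH exponents for multi-machine scheduling and Vector Subset Sum. Their bound for the latter could replace our Lemma 1 if only the SETH consequences were wanted. The interval decomposition in our DP follows Even et al. [11] and Betzler et al. [5].

## 2 Preliminaries

We write $[a,b]=\{a,\dots,b\}$ and $[b]=[1,b]$. For a non-negative vector $z$, we write $|z|$ for the sum of its entries.

**Profiles and structure.** In an *approval profile* every voter approves a set of alternatives, and in a *linear profile* every voter ranks them. An approval profile is *SP* if the alternatives can be ordered so that every approval set is an interval. It is *SC* if the voters can be ordered so that the approvers of every alternative form an interval. These are the candidate-interval and voter-interval domains of [10]. A linear profile is *SP* if the alternatives can be ordered so that every top segment of every ranking is an interval.

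As in [8], the deleted voters and alternatives are part of the input. We also take the order witnessing SP or SC as given, and our reductions supply it.

**The Monroe rule.** Let $k\le\min\{n,m\}$. A *solution* assigns the voters to exactly $k$ alternatives, each of which receives $q_0=\lfloor n/k\rfloor$ or $q=\lceil n/k\rceil$ voters.

In an approval profile, a voter is *happy* if she approves her representative. Her misrepresentation is then 0, and otherwise it is 1. A solution is *perfect* if all voters are happy. In a linear profile, a voter's misrepresentation is the number of alternatives she prefers to her representative.

> **Monroe-Sum** (resp. **Monroe-Max**)
> **Input:** A profile, a committee size $k$, and a bound $\beta$.
> **Question:** Is there a solution whose total (resp. maximum) misrepresentation is at most $\beta$?

The prefixes Approval and Linear indicate the type of profile. Approval-Monroe-Max is non-trivial only for $\beta=0$, where it coincides with Approval-Monroe-Sum.

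**Complexity assumptions.** The class W[SAT] consists of the problems that FPT-reduce to the following one, with parameter $g$: does a given Boolean formula over $\wedge,\vee,\neg$ have a satisfying assignment with exactly $g$ true variables? It contains W[$i$] for every $i$ [3].

The Exponential Time Hypothesis (ETH) says that for some $\delta>0$, 3-SAT on $\nu$ variables cannot be solved in $O(2^{\delta\nu})$ time. SETH says that there is no $\delta>0$ for which CNF-SAT of every fixed width can be solved in $O(2^{(1-\delta)\nu})$ time [13]. The Set Cover Conjecture says that there is no $\varepsilon>0$ for which Set Cover on $u$ elements can be solved in $O((2-\varepsilon)^u)$ time for every fixed bound on the set sizes [9].

## 3 Lower bounds for Monroe with nearly SP and SC preferences

Section 3.1 introduces two intermediate problems and the profiles that we construct. Section 3.2 contains the reductions, and Section 3.3 combines them.

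### 3.1 Additional definitions

**Definition 1 (Block formulas).** A *block formula* has variables $x_1,\dots,x_g$ with values in $[0,B-1]$. It is built with $\wedge$ and $\vee$ from *atoms* "$x_i\in A$", where $\emptyset\ne A\subseteq[0,B-1]$. Its *length* $\ell$ is the number of occurrences of atoms.

**Definition 2 (Expressions).** An *expression* $E$ of dimension $d$ describes a set $L(E)\subseteq\mathbb N^d$. It has one of three forms:

- a *leaf* $z\in\mathbb N^d$, which describes $\{z\}$;
- a *union* $E_1\cup E_2$, which describes $L(E_1)\cup L(E_2)$;
- a *sum* $E_1+E_2$, which describes $\{z_1+z_2 : z_1\in L(E_1),\,z_2\in L(E_2)\}$.

A *list* is a union of one or more leaves. A *$(d,N,R)$-instance* consists of an expression $E$ of dimension $d$ with $N$ leaves and a target $\tau\in\mathbb N^d$, where all entries of the leaves and of $\tau$ are at most $R\ge1$. It asks whether $\tau\in L(E)$.

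**Definition 3 (Window profiles).** A *window profile with $t$ colors* has voters $1,\dots,n$, each of whom is uncolored or has one color from $[t]$. For each $j\in[t]$, a *special* alternative $c_j$ is approved by exactly the voters of color $j$. Every other alternative is a *window*: its approvers form an interval, with which we identify it. We require that the windows can be ordered so that both their left and their right endpoints are non-decreasing.

**Observation 1.** *Deleting the special alternatives from a window profile leaves a profile that is both SP and SC.*

*Proof.* The profile is SC by definition. The windows that start at or before a voter $v$ form a prefix of the order, and those that end at or after $v$ form a suffix. Hence the windows containing $v$ are consecutive. ∎

### 3.2 Technical lemmas

The first lemma lets an expression read a variable many times, while a few coordinates check that all readings agree.

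**Lemma 1.** *Given a block formula $\Phi$ and $d\in[g]$, one can compute in $(g\ell B)^{O(1)}$ time a $(d,N,R)$-instance with*
$$N\le 3g\ell B,\qquad R=3g\ell B^2\,(9\ell^2B)^{\lceil g/d\rceil}$$
*that is a yes-instance if and only if $\Phi$ is satisfiable. If $\Phi$ is a conjunction of disjunctions of atoms, then the expression is a sum of lists.*

*Proof.* We first work in dimension $2g+1$, with unit vectors $\mathbf u_1,\mathbf v_1,\dots,\mathbf u_g,\mathbf v_g,\mathbf w$. Replace $\wedge$ by $+$, replace $\vee$ by $\cup$, and replace each atom "$x_i\in A$" by the list
$$\bigcup_{a\in A}\big(\mathbf u_i+a\mathbf v_i+a^2\mathbf w\big).$$
For each $i\in[g]$, add as a further summand the *checking list*
$$\bigcup_{r\in[0,\ell],\ a\in[0,B-1]}\big((\ell-r)\mathbf u_i+(\ell B-ra)\mathbf v_i+(\ell B^2-ra^2)\mathbf w\big).$$
The resulting expression $E$ has at most $\ell B+g(\ell+1)B\le3g\ell B$ leaves. Let $\tau=\sum_i(\ell\mathbf u_i+\ell B\mathbf v_i+\ell B^2\mathbf w)$.

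A vector of $L(E)$ arises as follows. We descend from the root of $\Phi$, following one child of every $\vee$ and all children of every $\wedge$, and we *read* a value from $A$ at every atom reached. Let $a_{i,1},\dots,a_{i,r_i}$ be the values read for $x_i$. We also choose a pair $(r_i',a_i)$ in the $i$-th checking list. The resulting vector equals $\tau$ exactly if
$$r_i'=r_i\ \text{ and }\ \sum_j a_{i,j}=r_ia_i\ \text{ for all }i,\qquad\text{and}\qquad\sum_{i,j}a_{i,j}^2=\sum_i r_ia_i^2 .$$
These equations imply $\sum_{i,j}(a_{i,j}-a_i)^2=0$. So the assignment $(a_1,\dots,a_g)$ satisfies every atom reached, and therefore satisfies $\Phi$. Conversely, given a satisfying assignment, we descend through true subformulas and read the assigned values. This yields $\tau$.

It remains to reduce the dimension. In $\tau$, in every leaf, and in every vector of $L(E)$, the $\mathbf u_i$-, $\mathbf v_i$-, and $\mathbf w$-coordinates are below $3\ell$, $3\ell B$, and $3g\ell B^2$, respectively. Distribute the pairs $(\mathbf u_i,\mathbf v_i)$ over $d$ groups of at most $\lceil g/d\rceil$ pairs, and add $\mathbf w$ to one group. Encode each group as one mixed-radix number, using these bounds as radices. The encoding is linear, is injective on vectors within the bounds, and produces entries below $R$. Applying it to the leaves and to $\tau$ gives the instance. ∎

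The next lemma is the core of our reductions.

**Lemma 2.** *Given a $(d,N,R)$-instance $(E,\tau)$, one can compute in $R(N+d)^{O(1)}$ time a window profile with $t=d+1$ colors and a committee size $k$ such that a perfect solution exists if and only if $\tau\in L(E)$. Moreover, $n=kq$, $q=O(dNR)$, $m=O(N^2+d)$, and every window has exactly $q$ voters.*

*Proof.* **Step 1: From the expression to a grid.** A *tile* of width $w$ and height $h$ is a directed graph on $[0,w]\times[0,h]$. Each of its edges is an *east edge* $(i,j)\to(i+1,j)$ or a *north edge* $(i,j)\to(i,j+1)$, and each north edge has a color from $[t]$. A *route* is a directed path from the *source* $(0,0)$ to the *sink* $(w,h)$. Its *value* is the vector that counts its edges of colors $1,\dots,d$. Color $t$ is not counted.

We recursively build a tile whose route values are exactly $L(E)$.

- For a leaf $z$, take a vertical path with $z_j$ edges of color $j$ for each $j\in[d]$.
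- For a sum, translate the second tile so that its source is the sink of the first. The two tiles share only this vertex, so the routes are the concatenations of their routes.
- For a union of tiles with sizes $(w_1,h_1)$ and $(w_2,h_2)$, let $w=w_1+w_2+1$ and $h=\max\{h_1,h_2\}+2$. Include all east edges of rows $0$ and $h$. Place the two tiles with their sources at $(0,1)$ and $(w_1+1,1)$. Join row $0$ to each of these sources, and each of the two sinks to row $h$, by vertical paths of color $t$.

In the last case the two tiles occupy disjoint sets of columns. A route therefore enters exactly one of them, at its source, and leaves it at its sink, as required.

The final tile has $w<N$, $h\le dNR+2N$, and at most $2N^2$ east edges. By appending north edges of color $t$ at the sink if necessary, we ensure $h\ge|\tau|$. Put $\tau_t=h-|\tau|$. Every route has $h$ north edges. Thus $\tau\in L(E)$ if and only if some route has $\tau_j$ edges of color $j$ for every $j\in[t]$.

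**Step 2: From the grid to an election.** Let $q=h+1$, $k=w+t$, and $n=kq$. Give the vertex $(i,j)$ the *position* $iq+j$. Distinct vertices have distinct positions. The source has position $0$ and the sink has position $p^*=wq+h$.

- For each east edge, from position $p$ to $p+q$, create the window $[p+1,p+q]$.
- For each north edge, from position $p$ to $p+1$, give its color to voter $p+1$. All other voters in $[p^*]$ are uncolored.
- The last $n-p^*=tq-h$ voters form the *tail*. For each $j\in[t]$, give color $j$ to $q-\tau_j$ of them.

All windows have the same length, so this is a window profile. A route exists, so there are at least $w$ windows, and $m\ge k$.

**Step 3: Correctness.** Suppose that a route has $\tau_j$ edges of each color $j\in[t]$. Its edges partition $[p^*]$ into $w$ windows and $h$ colored voters. Together with the tail, exactly $q$ voters of each color lie outside these windows. Electing the $w$ windows and the $t$ special alternatives gives a perfect solution.

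Conversely, in a perfect solution every elected window represents all of its $q$ approvers. The elected windows are therefore disjoint subintervals of $[p^*]$. Every other voter in $[p^*]$ is represented by a special alternative, so she is colored and corresponds to a north edge. Reading these windows and voters from left to right gives consecutive edges from position $0$ to position $p^*$, that is, a route.

A route has $w$ east edges, so all $t$ special alternatives are elected. Each $c_j$ represents exactly $q$ voters, of whom $q-\tau_j$ are in the tail. Hence the route has $\tau_j$ edges of color $j$. ∎

To pass to linear profiles, we must give all voters equally many acceptable alternatives while keeping the SP property.

**Lemma 3.** *Given a $(d,N,R)$-instance, one can compute in $R(N+d)^{O(1)}$ time an equivalent instance of Linear-Monroe-Max with $q=O(dNR)$ and $m=(N+d)^{O(1)}$ whose profile becomes SP after deleting $d+1$ alternatives.*

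*Proof.* Apply Lemma 2 to $E\cup E$, so that there is at least one window. Replace each voter by two consecutive copies. This doubles $n$ and $q$, and we keep these names for the new values. In a perfect solution, both copies of a voter go to the same window or to their only approved special alternative. So the answer does not change. Every window now starts at an odd voter and ends at an even voter. Call these windows *real*.

For each real window $[a,b]$, form three partitions of $\mathbb Z$ into intervals. They contain $[a,b]$, $[a,b-1]$, and $[a+1,b]$, respectively, and all their other parts have length $q-1$. Every part that meets $[n]$ becomes a separate alternative. The part $[a,b]$ is the real window, and all other parts are *dummies*. Each partition contributes $O(k)$ alternatives.

Order these alternatives by left endpoint, then by right endpoint, and then arbitrarily. Their lengths differ by at most one, so the right endpoints are non-decreasing too. The alternatives that contain a voter $v$ thus form a consecutive set $J_v$. Its size is the number $r$ of partitions.

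If the last member of $J_v$ is a real window $[a,b]$, then $v=a$, because otherwise the later dummy $[a+1,b]$ would contain $v$. Likewise, if the first member is a real window $[a,b]$, then $v=b$, because of the earlier dummy $[a,b-1]$. No voter is both odd and even, so one end of $J_v$ is a dummy.

For an uncolored voter $v$, let $T_v=J_v$. For a voter $v$ of color $j$, obtain $T_v$ from $J_v$ by removing a dummy end and adding $c_j$. In both cases $|T_v|=r$. Voter $v$ ranks the alternatives as follows:

1. her approved special alternative, if she has one;
2. the other members of $T_v$, from left to right;
3. the alternatives to their right, from left to right;
4. the alternatives to their left, from right to left;
5. the remaining special alternatives.

Without the special alternatives, this profile is SP. With $\beta=r-1$, every voter $v$ must be represented by a member of $T_v$. A dummy lies in fewer than $q$ of the sets $T_v$, so it cannot be elected. The non-dummy members of $T_v$ are exactly the alternatives that $v$ approves. Hence the solutions that meet the bound are exactly the perfect solutions of the approval instance. ∎

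Lemma 2 spends one color on padding. For the sum objective, unhappy voters can take over this role.

**Lemma 4.** *Given a $(d,N,R)$-instance $(E,\tau)$ in which $E$ is a sum of lists, one can compute in $R(N+d)^{O(1)}$ time an equivalent instance of Approval-Monroe-Sum on a window profile with $d$ colors, $q=O(dNR)$, and $m=N+d+1$.*

*Proof.* Let $p$ be the number of lists and let $\sigma$ be the sum of all $N$ leaves. Put $M=2dR$ and $q=5NM$. A *block* for a leaf $z$ consists of $2z_j$ voters of each color $j$ and $M-|z|$ uncolored voters. It has $M+|z|\le2M$ voters.

For each list $z^1,\dots,z^r$, create a separate segment of voters
$$Y_1,\dots,Y_r,\ K,\ Y_1',\dots,Y_r'.$$
Here $Y_i$ and $Y_i'$ are blocks for $z^i$, and the *core* $K$ consists of $q+M-\sum_i(M+|z^i|)$ uncolored voters. The window for $z^i$ consists of the voters strictly between $Y_i$ and $Y_i'$. It has $q-|z^i|$ voters. It misses both blocks of $z^i$ and one block of every other leaf of the list.

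After the segments, append a *tail* with $q-2\sigma_j-2\tau_j$ voters of each color $j$. There are now $(p+d)q+U$ voters, where
$$U=(p+N)M-|\sigma|-2|\tau|\ \ge 0 .$$
Finally, append $q-U$ uncolored voters who form one more window $f$. This is a window profile. Set $k=p+d+1$, so that $n=kq$, and set $\beta=U+|\tau|\le2NM$.

Call a committee *regular* if it consists of $f$, all special alternatives, and one window from each segment. Let $z\in L(E)$ be the sum of the leaves of these $p$ windows. The windows contain $pq-|z|$ voters in total, and exactly $q+2(z_j-\tau_j)$ voters of color $j$ lie outside them.

If $\tau\in L(E)$, take a regular committee with $z=\tau$. Give each elected window its approvers, give each $c_j$ the $q$ remaining voters of color $j$, and fill the free places arbitrarily. At most $|\tau|+U=\beta$ voters are unhappy.

Conversely, consider a solution with at most $\beta$ unhappy voters. Each core, each color class of the tail, and the window $f$ has at least $q-2NM>\beta$ voters. Each of these $k$ groups thus contains a happy voter, which forces the committee to be regular.

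Let $J=\{j:z_j<\tau_j\}$. The $p$ windows and the alternatives $c_j$ with $j\in J$ together have only $pq-|z|+\sum_{j\in J}(q+2(z_j-\tau_j))$ approvers. Every other special alternative makes at most $q$ voters happy, and $f$ makes at most $q-U$ happy. So the number of unhappy voters is at least
$$U+|z|+2\sum_{j\in J}(\tau_j-z_j)=\beta+\sum_{j\in[d]}|z_j-\tau_j| .$$
It follows that $z=\tau$. ∎

### 3.3 The hardness results

In Theorems 1 and 2, the approval problems are restricted to profiles that become *both* SP and SC after deleting $t$ given alternatives. The linear problem is restricted to profiles that become SP after deleting $t$ given alternatives.

We use the following *grouping* of a Boolean formula with $\nu$ variables and $\ell$ occurrences of literals. Push the negations to the variables, and split the variables into $g$ blocks of size at most $\lceil\nu/g\rceil$. Each literal restricts the assignment of one block. We thus obtain an equisatisfiable block formula of length $\ell$ with $B=2^{\lceil\nu/g\rceil}$. A CNF becomes a conjunction of disjunctions of atoms.

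**Theorem 1.** *Approval-Monroe-Max, Approval-Monroe-Sum, and Linear-Monroe-Max are W[SAT]-hard with respect to $t$. Under ETH, none of them can be solved in $f(t)(n+m)^{o(t)}$ time for any function $f$.*

*Proof.* Take a Boolean formula on variables $u_0,\dots,u_{B-1}$ with negations only at the variables, where $B\ge2$, and take a weight $g\in[B]$. We let $x_1<\dots<x_g$ name the true variables. To this end, replace $u_a$ by $\bigvee_i(x_i=a)$, replace $\neg u_a$ by $\bigwedge_i(x_i\ne a)$, and conjoin the result with
$$\bigwedge_{i<g}\ \bigvee_{a<B-1}\big((x_i=a)\wedge(x_{i+1}>a)\big).$$
This block formula is satisfiable if and only if the given formula has a satisfying assignment of weight $g$.

Apply Lemma 1 with $d=g$. Then $R=27g\ell^3B^3$ is polynomially bounded. Lemmas 2 and 3 therefore produce equivalent elections in polynomial time, with $t=g+1$. For Approval-Monroe-Sum we set $\beta=0$.

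For the second claim, apply the same lemmas to the grouping of a 3-CNF, with a constant $d=g$. This gives $n+m\le2^{c\nu/g}\nu^{O(1)}$ for an absolute constant $c$. By choosing $g$ large, an $f(t)(n+m)^{o(t)}$-time algorithm would solve 3-SAT in $O(2^{\delta\nu})$ time for any $\delta>0$. ∎

The approval problems are hard already for $\beta=0$. Consequently, no FPT algorithm approximates their optimal misrepresentation within any factor, unless FPT = W[SAT].

**Theorem 2.** *Fix an integer $t$ and some $\varepsilon>0$.*

*(a) Suppose that $t\ge3$ and that Approval-Monroe-Max or Linear-Monroe-Max can be solved in $q^{t-1-\varepsilon}m^{O(1)}$ time. Then, for some $\delta>0$, satisfiability of Boolean formulas with $\nu$ variables and size $2^{o(\nu)}$ can be decided in $O(2^{(1-\delta)\nu})$ time.*

*(b) Suppose that $t\ge2$ and that Approval-Monroe-Sum can be solved in $q^{t-\varepsilon}m^{O(1)}$ time. Then the same conclusion holds for CNF formulas.*

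*In either case, SETH fails.*

*Proof.* We may assume $\varepsilon\le1$. Let $d=t-1$ in (a) and $d=t$ in (b), so that $d\ge2$. Let $g$ be a constant multiple of $d$, to be chosen below. Applying Lemma 1 to the grouping of the given formula yields a $(d,N,R)$-instance with
$$\log_2N\le\nu/g+o(\nu),\qquad\log_2R\le\nu/d+2\nu/g+o(\nu).$$
Now apply Lemma 2 or 3 in case (a), and Lemma 4 in case (b). The resulting election has $t$ deleted alternatives.

Since $d-\varepsilon\ge1$, building and solving the election takes $O(R^{d-\varepsilon}N^c)$ time, for a constant $c$ that does not depend on $g$. The logarithm of this bound is at most
$$\Big(1-\frac{\varepsilon}{d}+\frac{2d+c}{g}\Big)\nu+o(\nu).$$
Lemma 1 itself takes $2^{O(\nu/g)+o(\nu)}$ time. For sufficiently large $g$, the claim follows with $\delta=\varepsilon/(2d)$. ∎

We turn to deleted voters. A Set Cover lower bound in the number of voters is known for CC [12]. For Monroe we also have to balance the sets, which we do by merging them, in the spirit of [9].

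**Theorem 3.** *Let $\varepsilon>0$. Under the Set Cover Conjecture, none of Approval-Monroe-Max, Approval-Monroe-Sum, and Linear-Monroe-Max can be solved in $(2-\varepsilon)^s(n+m)^{O(1)}$ time on profiles that become both SP and SC after deleting $s$ voters.*

*Proof.* A profile with one voter is SP and SC, so it suffices to rule out $(2-\varepsilon)^n(n+m)^{O(1)}$ time on arbitrary profiles. We may assume $\varepsilon<1$.

Consider the question of covering $u$ elements by $\kappa\le u$ members of a family $\mathcal F$ whose sets have size at most $\Delta$. Close $\mathcal F$ under taking subsets. A cover now exists if and only if the elements can be partitioned into exactly $\kappa$ possibly empty members. Fix a large constant $g$. By adding fewer than $g$ new elements with singleton sets, and raising $\kappa$ by the same amount, we may assume that $g$ divides $\kappa$.

Let $k=\kappa/g$ and $q=\lceil u/k\rceil+\Delta$. The elements become voters. For each $g$-tuple of members of $\mathcal F$, create $k$ alternatives that are approved by the elements in its union. Add $kq-u$ voters who approve everything. Then $m$ is polynomial in $u$, and $n=kq\le(1+(\Delta+1)/g)\,u$.

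A perfect solution gives a cover by at most $kg=\kappa$ sets. Conversely, take a partition into $\kappa$ members, sort them by size, and deal them cyclically into $k$ groups. The total sizes of the groups differ by at most $\Delta$, so each is at most $q$. Filling the groups up with the added voters gives a perfect solution.

For Linear-Monroe-Max, give the voters private alternatives until they all approve the same number $r$ of alternatives. Let them rank their approved alternatives first, and set $\beta=r-1$. As $q\ge2$, no private alternative can be elected within this bound.

For every $\Delta$, a sufficiently large $g$ now yields an $O((2-\varepsilon/2)^u)$-time algorithm for Set Cover. ∎

## 4 Parameterized algorithms

In this section, the approval profile becomes SP or SC after deleting a set $S$ of $s$ voters and a set $D$ of $t$ alternatives. We call the other voters and alternatives *remaining*, and we assume that $\beta\in[0,n]$.

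A *capacity function* gives every alternative a capacity in $\{0,q_0,q_0+1\}$, such that exactly $k$ capacities are positive and exactly $n-kq_0$ of them equal $q_0+1$. We have a yes-instance of Approval-Monroe-Sum if and only if, for some capacity function, at least $n-\beta$ voters can be assigned to approved alternatives within the capacities. The other voters can then fill the free places.

### 4.1 Sites, ranges, and plans

We treat both structures as one flow problem. Its *nodes* are linearly ordered *sites*, and *ranges* that each have an interval of sites.

- In the SP case, the sites are the remaining alternatives in the SP order. Group the remaining voters into $O(m^2)$ *classes* by the interval of remaining alternatives they approve. These classes are the ranges.
- In the SC case, cut the SC order into at most $2m+1$ consecutive *classes* of voters who approve the same remaining alternatives. These classes are the sites. The ranges are the remaining alternatives, each with its interval of approving classes.

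In both cases we append one *extra site*. A range whose interval is empty gets this site as its interval.

A *tally* is a vector $z=(y,e,\kappa,\lambda,\alpha)$ in the box
$$Z=[0,q]^D\times\{0,1\}^S\times[0,k]\times[0,k]\times[0,\beta].$$
Here $y$ counts the happy voters of each deleted alternative, and $e$ marks the happy deleted voters. The number $\kappa$ counts the elected remaining alternatives, and $\lambda$ counts those of capacity $q_0+1$. Finally, $\alpha$ counts the unhappy voters or unused places of the ranges.

Every node $x$ has a *menu* $M(x)\subseteq Z$, and every tally in the menu has a *demand*.

- A class $G$ has the tallies $(y,0,0,0,\alpha)$ such that some $|y|$ voters of $G$ can be assigned to approved members of $D$ with loads $y$. The demand is $|G|-|y|-\alpha$.
- A remaining alternative $c$ has the tallies $(0,e,\kappa,\lambda,\alpha)$ such that $\lambda\le\kappa\le1$ and all voters marked by $e$ approve $c$. The demand is $\kappa q_0+\lambda-|e|-\alpha$.
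- The extra site has the tallies $(y,e,0,0,0)$ such that the voters marked by $e$ can all be assigned to approved members of $D$ with loads $y$. In particular $|y|=|e|$. The demand is $0$.

We keep only tallies of non-negative demand, and for sites only those with $\alpha=0$.

**Definition 4 (Plans).** A *plan* for a set $X$ of nodes picks a tally from the menu of each node in $X$, such that the sum of these tallies, its *total*, lies in $Z$. It also picks a non-negative integer flow. Each range of $X$ sends exactly its demand to sites of $X$ in its interval, and each site receives at most its demand. The *residual* of a site is its demand minus the flow that it receives.

Summing the demands shows that the demand of the sites minus the demand of the ranges depends only on the total $z$. It equals
$$\Delta_X(z)=\alpha\pm\big(\kappa q_0+\lambda-|e|+|y|-n_X\big),$$
where $n_X$ is the number of voters in the classes of $X$, and the sign is $+$ for SP and $-$ for SC. In a plan, $\Delta_X(z)$ is the sum of the residuals.

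Let $H(z)=n-s-\alpha+|e|$ in the SP case, and $H(z)=\kappa q_0+\lambda-\alpha+|y|$ in the SC case. We call $z$ *accepting* if $H(z)\ge n-\beta$ and the members of $D$ can be given capacities from $\{0,q_0,q_0+1\}$ such that:

- each $c\in D$ has capacity at least $y_c$;
- exactly $k-\kappa$ of these capacities are positive;
- exactly $n-kq_0-\lambda$ of them equal $q_0+1$.

This can be tested by sorting $y$.

**Lemma 5.** *The instance is a yes-instance if and only if some plan for the set of all nodes has an accepting total.*

*Proof.* A plan defines an assignment of happy voters. Its tallies specify the assignments that involve $S$ or $D$. No deleted voter is used twice, because the total lies in $Z$. The flow at a class $G$ with tally $(y,0,0,0,\alpha)$ is at most $|G|-|y|$. It can be realized by the unused voters of $G$, since they all approve the same remaining alternatives. No flow enters the extra site.

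In the SP case, exactly $\alpha$ remaining voters and $s-|e|$ deleted voters stay unassigned. In the SC case, the remaining alternatives receive $\kappa q_0+\lambda-\alpha$ voters and the deleted ones receive $|y|$. So the plan makes $H(z)$ voters happy. If $z$ is accepting, the capacities chosen by the plan extend to a suitable capacity function.

Conversely, take a capacity function and an assignment of at least $n-\beta$ happy voters, and read off the tallies and the flow. The total $\alpha$ counts unassigned remaining voters in the SP case, and unused places of remaining alternatives in the SC case. The capacities sum to $n$, so $\alpha\le\beta$ in both cases. The total therefore lies in $Z$ and is accepting. ∎

### 4.2 The DP table

**Intuition.** A range that ends last can yield to all other ranges. The sites that it still uses then cut the problem into independent parts. Residuals need not be stored, because $\Delta_X$ recovers them from the totals.

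**The table.** Number the sites $1,\dots,P$. Number the ranges $I_1,\dots,I_Q$ by non-decreasing right endpoint, and write $c\in I_p$ if site $c$ lies in the interval of $I_p$. Let $X(a,b,p)$ consist of the sites in $[a,b]$ and those ranges among $I_1,\dots,I_p$ whose left endpoint lies in $[a,b]$.

A plan for $X(a,b,p)$ is *tight* if every site other than $b$ has residual $0$. The table entry $T(a,b,p)\subseteq Z$ is the set of totals of tight plans. For $A,A'\subseteq Z$, we write $A\oplus A'=(A+A')\cap Z$. Tallies are non-negative, so discarding partial sums outside $Z$ loses nothing.

Let $M_0(c)$ be the set of tallies of demand $0$ in $M(c)$. Then
$$T(a,b,0)=M_0(a)\oplus\dots\oplus M_0(b-1)\oplus M(b).$$
If the left endpoint of $I_p$ is not in $[a,b]$, then $T(a,b,p)=T(a,b,p-1)$.

Otherwise we use auxiliary sets $K_c$, which depend on $a$ and $p$ but not on $b$. Let $K_{a-1}=\{0\}$. For $c\ge a$, let $K_c=\emptyset$ if $c\notin I_p$, and otherwise let
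$$K_c=\bigcup_{c'\in[a-1,c-1]}K_{c'}\oplus T(c'+1,c,p-1).$$
Let $F_c$ consist of those $z\in K_c\oplus M(I_p)$ that satisfy $\Delta_{X(a,c,p-1)\cup\{I_p\}}(z)\le0$, where we require equality if $b\notin I_p$. Here $X(a,a-1,p-1)=\emptyset$.

**Lemma 6.** *If the left endpoint of $I_p$ lies in $[a,b]$, then*
$$T(a,b,p)=\Big\{z\in\bigcup_{c\in[a-1,b-1]}F_c\oplus T(c+1,b,p-1)\ :\ \Delta_{X(a,b,p)}(z)\ge0\Big\}.$$
*Moreover, the set of totals of plans for all nodes is $A_P$, where $A_0=\{0\}$ and $A_b=\bigcup_{a\in[b]}A_{a-1}\oplus T(a,b,Q)$.*

*Proof.* A vector $z$ on the right-hand side arises from a tally for $I_p$ and from tight plans for sets $X(c_{i-1}+1,c_i,p-1)$, $i\in[j+1]$, where
$$a-1=c_0<c_1<\dots<c_j<c_{j+1}=b\quad\text{and}\quad c_1,\dots,c_j\in I_p .$$
By the condition in $F_{c_j}$, the demand of $I_p$ is at least the sum of the residuals of $c_1,\dots,c_j$, with equality if $b\notin I_p$. Let $I_p$ fill these residuals and send the rest to $b$. Every site other than $b$ now has residual $0$, so the residual of $b$ is $\Delta_{X(a,b,p)}(z)\ge0$. This is a tight plan.

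Conversely, take a tight plan for $X(a,b,p)$. Suppose that $I_p$ sends flow to a site $c$, while some $I_i$ with $i<p$ starts at or before $c$ and sends flow to a site $c'>c$. Then $c\in I_i$. Also $c'\in I_p$, because $I_p$ ends no earlier than $I_i$. We can thus exchange one unit of the two flows. This keeps all tallies and residuals and moves flow of $I_p$ to the right, so after finitely many exchanges no such situation remains.

Let $c_1<\dots<c_j$ be the sites before $b$ that now receive flow from $I_p$. After removing $I_p$ and cutting behind each $c_i$, every other range sends flow only within the part that contains its left endpoint. Within each part, only the last site can have a positive residual. We obtain tight plans as in the first paragraph, and the conditions on $\Delta$ hold because the original plan was tight.

For the last claim, every vector in $A_P$ is the total of a union of plans for node sets that partition all nodes. Conversely, take any plan for all nodes. While a site $c$ has positive residual and some range starting at or before $c$ sends flow beyond $c$, redirect one unit of that flow to $c$. Flow only moves left, so this process terminates. Cutting behind every site with positive residual then splits the plan into tight plans. ∎

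To evaluate $\oplus$ without losing a factor of 2 per coordinate, we count carries. This trick is known from competitive programming, where it is attributed to Baitian Li. We include its short proof.

**Lemma 7.** *For subsets $A,A'$ of a box $Z=\prod_{i=1}^r[0,N_i-1]$, the set $A\oplus A'$ can be computed in $|Z|(r+\log|Z|)^{O(1)}$ time.*

*Proof.* Encode vectors as integers with radices $N_1,\dots,N_r$, and let $\chi(u)=\sum_{i=1}^r\lfloor u/(N_1\cdots N_i)\rfloor$. For two codes $u,u'$, the number $\chi(u+u')-\chi(u)-\chi(u')\in[0,r]$ counts the carries in their addition. It is therefore divisible by $r+1$ exactly if the sum of the two vectors lies in $Z$.

Split $A$ and $A'$ by the value of $\chi$ modulo $r+1$. For each pair of residues $(i,j)$, compute the integer sumset of the two parts by the fast Fourier transform. Keep those sums $u''$ with $\chi(u'')\equiv i+j\pmod{r+1}$. ∎

**Theorem 4.** *For profiles that become SP or SC after deleting $s$ given voters and $t$ given alternatives, Approval-Monroe-Sum can be solved in time*
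$$O(nm)+(\beta+1)\,2^s\,(q+1)^t\,\min\{2^t,n\}\,(m+s+\log n)^{O(1)}.$$
*Approval-Monroe-Max requires one run with $\beta=0$. In the SP case, Linear-Monroe-Max also requires one such run. In particular, all these problems can be solved in $2^s(q+1)^t(n+m)^{O(1)}$ time.*

*Proof.* In $O(nm)$ time, radix sorting forms the classes and splits each class into at most $\min\{2^t,n\}$ types by the approvals in $D$. A type of $\mu$ voters who approve $D'\subseteq D$ realizes exactly the load vectors $y$ that are supported on $D'$ and have $|y|\le\mu$. The menu of a class thus costs one $\oplus$-operation per type. The menu of the extra site costs one $\oplus$-operation per deleted voter. The other menus are found by scanning $Z$.

The table takes $O(P^3(Q+1))=m^{O(1)}$ further $\oplus$-operations, unions, and scans of $Z$. We have $|Z|=(q+1)^t2^s(k+1)^2(\beta+1)$, and $t,k\le m$. So Lemma 7 gives the running time, and Lemmas 5 and 6 give correctness.

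For Linear-Monroe-Max, follow [5] and let every voter approve her $\beta+1$ top alternatives. For a remaining voter, the remaining alternatives among these form a top segment of an SP ranking, and hence an interval. ∎

Note that $\beta\le n\le qm$. For $s=0$ and fixed $t\ge1$, Theorem 4 therefore gives $q^t(m+\log n)^{O(1)}$ time for the max objective and $q^{t+1}(m+\log n)^{O(1)}$ time for the sum objective, as listed in Table 1.

## 5 Conclusion and open questions

Deleting alternatives separates the two rules. Each deleted alternative costs a factor of 2 under CC, whereas under approval Monroe it costs about a factor of $q$, and SETH rules out a substantially smaller cost. Unless FPT = W[SAT], none of the XP algorithms of [8] can be made FPT.

Two questions remain. First, for fixed $t$, the exponents of $q$ in Theorems 2 and 4 differ by one, and we do not know the true value. Second, we have proved W[SAT]-hardness but not membership, so the exact parameterized class of the problem is open.
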